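# The Complexity of Discrete Myerson Payments for Flows on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to run an optimal discrete single-parameter auction, in the model of Giannakopoulos and Hahn where $n$ bidders buy flow on a capacitated tree. For independent values uniform on $\{1,\dots,K\}$, the allocation takes one minimum-cost flow computation. The discrete analogue of Myerson's formula gives the payments after at most $nK$ such computations.

We prove that, under the Strong Exponential Time Hypothesis (SETH), this brute-force procedure is optimal up to subpolynomial factors. Let $K$ be any fixed positive rational power of $n$, and consider stars with polynomially bounded capacities and two polynomially bounded demand sizes. Then the exact payments of an optimal dominant-strategy auction have worst-case time complexity $(n^2K)^{1\pm o(1)}$, and the lower bound holds however the auction breaks ties. If $K$ is given in binary, a single payment is #P-hard to compute, both on stars and on paths. These results hold for revenue, and for every fixed rational mixture of revenue and welfare that gives revenue positive weight.

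On the same instances, $O(n)$ flow computations suffice if the values are uniform on the interval $[0,K]$, or if only Bayesian incentive compatibility is required. The main tool is a simulation of Boolean circuits by the optimal edge prices of a star.

## 1 Introduction

Myerson's theory [15] turns revenue maximization with independent single-parameter bidders into welfare maximization. The seller replaces each bid by a virtual value and chooses a feasible allocation of largest virtual welfare. Each payment is then obtained from the area under the bidder's allocation curve. It is natural to expect that such an auction is easy to run whenever welfare is easy to maximize.

Bids in an actual auction are multiples of a smallest unit of money. Giannakopoulos and Hahn [10] develop the theory directly for finite value spaces, allowing convex feasibility constraints and any mixture of revenue and welfare. They show that a virtual welfare maximizer with a discrete payment formula is dominant-strategy incentive compatible (DSIC). They also show that no Bayesian incentive compatible (BIC) auction does better. Their main application is the sale of flow on a capacitated tree.

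For the values $1,\dots,K$, the payment formula reads

$$p_i(\mathbf v)=v_i\,a_i(\mathbf v)-\sum_{l=1}^{v_i-1}a_i(l,\mathbf v_{-i}).\tag{1}$$

Evaluated as written, it solves the allocation problem again for every bidder and every lower bid. This looks wasteful. For 0–1 allocations, binary search finds the only jump of the curve. For continuous uniform values, the sum becomes an integral, which equals the difference of two optimal values.

In this paper we ask whether (1) has a comparable shortcut for flows on trees. Under standard complexity assumptions it has none, even on a star with identical uniform priors.

### 1.1 Related Work

Optimal auctions for finite supports were studied by Elkind [8], among others. We use the formulation of [10, Sections 4 and 5], which does not address running time. Optimal auction design is known to be hard with several items [5], and for deterministic auctions with correlated values [17]. For independent single-parameter bidders, Gopalan, Nisan and Roughgarden [12] prove that the optimal *expected* revenue is #P-hard to compute. Their auctions are easy to run, and the difficulty lies in averaging over profiles. Our bounds concern the outcome at one given profile.

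Nisan and Ronen [16] raised the question of whether VCG payments need a separate optimization for every bidder. Hershberger and Suri [13] showed that for undirected shortest paths they do not. The communication cost of payments was studied in [2, 9], and Dobzinski and Ron [7] proved that it can be exponentially larger than that of the allocation.

The last paper is the closest to ours on the mechanism design side. One of its constructions [7, Section 3.2] hides a bit in each step of an allocation curve, so that the payment counts the bits. We use the same counting idea. There, however, the allocation rule is designed for the purpose, and some private types are exponentially long. Here each type is a number in $\{1,\dots,K\}$, and the curve must be forced on every optimal auction by a small flow problem.

On the network side, Zadeh [19] showed that parametric minimum-cost flows can have exponentially many breakpoints. Disser and Skutella [6] perturb the costs of a related counting gadget so that it enumerates the candidate solutions of a Partition instance. They deduce, for example, that the average arrival time of an earliest arrival flow is NP-hard to determine. Our folding block is a version of their gadget written in terms of prices, and the idea of perturbing its constants is theirs. Tight time bounds need more than Partition, so we show how to evaluate an arbitrary circuit at every enumerated point. Simulating a single circuit evaluation by a flow with geometrically growing capacities goes back to Goldschlager, Shaw and Staples [11]. Splitting the variables of a formula into blocks is a standard device for SETH lower bounds [18].

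Finally, payments that need only be correct in expectation can be obtained by sampling [1, 3]. Our fast BIC auction uses the estimator of Archer et al. [1], with another bidder's value in place of the random sample.

### 1.2 Our Results

Section 2 fixes the model and recalls that every optimal DSIC auction has to charge (1).

Section 3 contains the main result, Theorem 3.1. Assume SETH, and let $K$ and all other numbers be polynomially bounded in $n$. Then the exact payment vector on a star has time complexity $(n^2K)^{1\pm o(1)}$, although one allocation takes time $n^{1+o(1)}$. So no polynomial saving can come from sharing work between bids or between bidders. This bound also holds if the priors are listed explicitly, as in [10]. When $K$ is written in binary, one payment is #P-hard on stars and on paths.

Section 4 identifies the sources of the hardness, in Theorem 4.1. The hard instances become easy if the values are made continuous. They also become easy if DSIC is relaxed to BIC. Thus the equivalence of the two notions in [10, Theorem 4.1] holds for the objective value but, under our complexity assumptions, fails for running time. On the other hand, when only one bidder's value is uncertain, hardness extends to all BIC auctions that are sufficiently close to optimal.

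All lower bounds are for worst-case bid profiles, and for payments that are functions of the bids. They do not exclude randomized payments that are correct in expectation. Nor do they exclude $(1-\eta)$-approximations in time polynomial in $1/\eta$. Our instances use two demand sizes, and we leave the case of equal demands open.

## 2 Preliminaries

### 2.1 Model and Notation

We write $[k]=\{1,\dots,k\}$ and fix a rational $\alpha\in(0,1]$ throughout.

**Flow settings.** An instance consists of a tree with directed edges and positive integer capacities $c_e$, a positive integer $K$, and $n$ bidders. Bidder $i$ has a public directed path $P_i$ and a public positive integer demand $d_i$. The feasible allocations are

$$\mathcal A=\Big\{\mathbf a\in[0,1]^n \;\Big|\; \sum_{i:\,e\in P_i}d_ia_i\le c_e\ \text{ for every edge } e\Big\}.$$

We call $x_i=d_ia_i$ the *flow* of bidder $i$. A bidder is *isolated* if their path shares no edge with any other path. Unless stated otherwise, the private values $v_i$ are independent and uniform on $[K]$.

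**Auctions.** An auction is a pair of functions $\mathbf a:[K]^n\to\mathcal A$ and $\mathbf p:[K]^n\to\mathbb R^n$. Bidder $i$ has utility $v_ia_i-p_i$. The auction is DSIC if, for all bids of the others, truthful bidding maximizes this utility and makes it nonnegative. It is BIC if both conditions hold in expectation over the others' values. The objective is

$$\mathbb E\Big[\sum_i\big(\alpha\,p_i(\mathbf v)+(1-\alpha)\,v_ia_i(\mathbf v)\big)\Big],$$

and an auction is *optimal* if it maximizes the objective among BIC auctions. The case $\alpha=1$ is revenue maximization.

### 2.2 Rigidity of Optimal Payments

Let

$$\kappa=\frac{\alpha K}{1+\alpha}\le\frac K2,\qquad W(\mathbf v)=\max_{\mathbf a\in\mathcal A}\sum_i(v_i-\kappa)\,a_i .$$

The generalized virtual value of [10] is here $(1+\alpha)(v_i-\kappa)$. For an arbitrary auction, define the *rebate* $r_i(\mathbf v)$ as the right-hand side of (1) minus the actual payment $p_i(\mathbf v)$.

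The next lemma is essentially the uniform case of [10, Section 4]. Appendix A gives a direct proof.

**Lemma 2.1.** *If $v_i$ is uniform on $[K]$ and independent of $\mathbf v_{-i}$, then every auction satisfies*

$$\mathbb E[\alpha p_i+(1-\alpha)v_ia_i]=(1+\alpha)\,\mathbb E[(v_i-\kappa)a_i]-\alpha\,\mathbb E[r_i].\tag{2}$$

*The DSIC constraints of bidder $i$ imply $r_i\ge0$ at every profile. If all values are independent and uniform on $[K]$, then an auction is DSIC and optimal if and only if, at every profile, $\mathbf a(\mathbf v)$ attains $W(\mathbf v)$ and (1) holds.*

### 2.3 Computation

A *solve* is the computation of an allocation attaining $W(\mathbf v)$. This is a minimum-cost circulation problem. Give the tree edges cost zero, and add an arc from the end of $P_i$ to its start, with capacity $d_i$ and cost $-(v_i-\kappa)/d_i$. Hence a solve takes polynomial time and can return integral flows. With $M$ arcs and polynomially bounded integer costs and capacities, it takes deterministic time $M^{1+o(1)}$ [4].

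An algorithm *runs* an auction if, given the instance and $\mathbf v$, it outputs $\mathbf a(\mathbf v)$ and $\mathbf p(\mathbf v)$. It *computes optimal DSIC payments* if, for each instance, it outputs $\mathbf p(\mathbf v)$ for some optimal DSIC auction of its choice.

SETH [14] states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $N$ variables cannot be decided in time $O(2^{(1-\varepsilon)N})$.

We call an instance *plain* if its tree has at most $n$ edges, bidder $n$ is isolated, and all demands lie in $\{D,8D\}$ for some $D$. For rational $\gamma>0$, a plain instance on a star is *$\gamma$-balanced* if $n^\gamma\le K\le c_0n^\gamma$ and all capacities and demands are at most $Kn^{c_0}$. Here $c_0$ is a sufficiently large constant that depends only on $\alpha$.

## 3 Hardness of Discrete Payments: an Edge Pricing Approach

The following theorem collects the results of this section.

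> **Theorem 3.1 (Complexity of Optimal DSIC Payments).** *Fix a rational $\alpha\in(0,1]$, and let the values be independent and uniform on $[K]$.*
>
> 1. *If $K$ is given in binary, computing optimal DSIC payments is #P-hard under Turing reductions. This holds for the payment of one bidder in plain instances, both on stars and on directed paths. For a suitable tie-breaking rule, the payments can be computed in polynomial time with a #P oracle.*
> 2. *Under SETH, on neither of these two classes can one payment be computed in time $K^{1-\varepsilon}$ times a polynomial in the input length, for any $\varepsilon>0$.*
> 3. *Let $\gamma>0$ be rational. On $\gamma$-balanced instances, an optimal DSIC auction can be run in time $(n^2K)^{1+o(1)}$. Under SETH, for every $\varepsilon>0$, no algorithm computes optimal DSIC payments on these instances in time $O((n^2K)^{1-\varepsilon})$, or the payment of one given bidder in time $O((nK)^{1-\varepsilon})$.*

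The proof has three steps. First, the optimal edge prices of a star can evaluate any circuit of minima and maxima. Second, such a circuit can extract the bits of a bid, and make the *slope* of one price equal to a prescribed Boolean function of those bits. Third, a bidder's flow is a weighted sum of the slopes of the prices. The sum in (1) therefore adds up the values of the Boolean function.

### 3.1 Circuits as Edge Prices

A *min–max circuit* with real variables $\mathbf t=(t_1,\dots,t_R)$ is a sequence of gates. The value $z_g(\mathbf t)$ of gate $g$ is the maximum or the minimum of a nonempty list of *terms*. We put $s_g=1$ for a max gate and $s_g=-1$ for a min gate. A term is one of the following:

- an integer $b$;
- $z_h+b$, for an earlier gate $h$ and an integer $b$, in which case $g$ *reads* $h$;
- a variable $t_j$.

Each variable occurs exactly once, and in a max gate.

A circuit is *alternating* if every gate reads only gates of the opposite type. We can make any circuit alternating by routing each offending term through a new one-term gate of the opposite type. This at most doubles the number of terms.

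Given an alternating circuit and an integer $H$, we build a star with one edge $e_g$ per gate. The edge points towards the centre for a min gate, and away from it for a max gate. Every term of $g$ becomes a bidder $i$ with a path and a *weight*:

| Term of $g$ | Path $P_i$ | Weight $w_i$ |
|---|---|---|
| $b$ | $\{e_g\}$ | $H+s_gb$ |
| $z_h+b$ | $\{e_g,e_h\}$ | $2H+s_gb$ |
| $t_j$ | $\{e_g\}$ | $H+t_j$ |

By alternation, all these paths are directed. The bidder of the variable $t_j$ receives index $j$ and is called an *input bidder*.

Positive capacities $c_g$ for the edges $e_g$ are *admissible* if $c_g\ge\sum_{g'\text{ reads }g}c_{g'}$ for all $g$. Define

$$\Phi(\mathbf t)=\max\Big\{\mathbf w(\mathbf t)\cdot\mathbf x \;\Big|\; \mathbf x\ge0,\ \sum_{i:\,e_g\in P_i}x_i\le c_g\text{ for all }g\Big\}.$$

**Lemma 3.2 (Edge prices).** *Suppose that the capacities are admissible, and that $y_g:=H+s_gz_g(\mathbf t)\ge0$ for every gate $g$. Then*

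$$\Phi(\mathbf t)=\sum_g c_g\,y_g,$$

*and the maximum is attained by a flow that saturates every edge.*

*Proof.* Let $i$ be a term of gate $g$, with value $\zeta_i$. In each row of the table,

$$\sum_{h:\,e_h\in P_i}y_h-w_i=s_g(z_g-\zeta_i)\ge0.\tag{3}$$

For the second row this uses that the two gates have opposite types. So $\mathbf y$ is feasible for the dual linear program.

For each gate $g$, choose a term $i(g)$ whose value is $z_g$. Give all other terms flow zero. Going through the gates from last to first, set

$$x_{i(g)}=c_g-\sum_{g':\ i(g')\text{ reads }g}x_{i(g')}.$$

Admissibility gives $0\le x_{i(g)}\le c_g$ by induction. Every edge is saturated, and (3) is tight for every bidder with positive flow. Hence $\mathbf w\cdot\mathbf x=\sum_gc_gy_g$, and both solutions are optimal. ∎

The next observation makes our reduction independent of tie-breaking. We write $\mathbf 1_j$ for the $j$-th unit vector.

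**Lemma 3.3 (Slopes determine flows).** *If $\Phi(\mathbf t+\delta\mathbf 1_j)=\Phi(\mathbf t)+\xi\delta$ for all $\delta\in[-1,1]$, then every feasible flow $\mathbf x$ satisfies*

$$|x_j-\xi|\le\Phi(\mathbf t)-\mathbf w(\mathbf t)\cdot\mathbf x .$$

*In particular, every optimal flow has $x_j=\xi$.*

*Proof.* For both signs, $\Phi(\mathbf t)\pm\xi=\Phi(\mathbf t\pm\mathbf 1_j)\ge\mathbf w(\mathbf t)\cdot\mathbf x\pm x_j$. ∎

### 3.2 Reading the Bits of a Bid

Every gate of a min–max circuit is nondecreasing in the variables, so no gate can output a low-order bit directly. We instead represent bits as offsets $\pm1$ from a common increasing function.

Fix $m\ge1$ and put

$$T=2^{m+3},\qquad \Gamma=\{4,12,20,\dots,T-4\},\qquad b_i=2^{i+1}\quad(i\in[m]).$$

Note that $|\Gamma|=2^m$. A *folding block* with input $z$ starts from $U_m=z$ and $L_m=0$. For $i=m,\dots,1$ it computes

$$U_{i-1}=\max\{U_i-b_i,\ L_i+b_i\},\qquad L_{i-1}=\min\{U_i-b_i,\ L_i+b_i\}.$$

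Its outputs are $U(z)=U_0$ and $L(z)=L_0$. For $i\in[m]$ and $\beta\in\{\pm1\}$, let $U^{i,\beta}(z)$ be the upper output of the block in which the single constant $b_i$ is replaced by $b_i-\beta$.

**Lemma 3.4 (Folding).** *There is a bijection $t\mapsto\boldsymbol\tau(t)$ from $\Gamma$ to $\{\pm1\}^m$ with the following property. Let $t\in\Gamma$, $\boldsymbol\tau=\boldsymbol\tau(t)$ and $\theta=(1+\tau_m)/2$. On input $t+\delta$, every gate of these blocks is affine in $\delta\in[-1,1]$, and*

$$U(t+\delta)=\tfrac t2+2+\theta\delta,\qquad L(t+\delta)=\tfrac t2-2+(1-\theta)\delta,$$

$$U^{i,\beta}(t+\delta)=U(t+\delta)+\beta\tau_i .$$

*Moreover, $U(T)=T/2+4$.*

*Proof.* At every level $U_i+L_i=z$. The differences $\rho_i=U_i-L_i$ satisfy $\rho_m=z$ and $\rho_{i-1}=|\rho_i-2b_i|$.

Take the unperturbed block with $z=t\in\Gamma$. By downward induction, $\rho_i$ is an odd multiple of $4$ in $(0,2^{i+3})$. In particular $\rho_0=4$, and $|\rho_i-2b_i|\ge4$ for all $i\in[m]$. Let $\sigma_i$ be the sign of $\rho_i-2b_i$, and put $\tau_i=\sigma_1\cdots\sigma_i$. Unrolling the recursion gives

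$$\rho_0=\tau_mz-2\sum_{i=1}^m\tau_ib_i.\tag{4}$$

Since $\rho_0=4$, equation (4) recovers $t$ from $\boldsymbol\tau$. The map is therefore injective, and so bijective.

Now move the input by $\delta$, and possibly replace one $b_i$ by $b_i-\beta$. Each expression inside an absolute value changes by at most $|\delta|+2<4$, so no sign changes. Hence all gates are affine in $\delta$, and (4) holds with the new input and constants. It gives $\rho_0=4+\tau_m\delta$ in the unperturbed block, and $\rho_0=4+\tau_m\delta+2\beta\tau_i$ in the perturbed one. The formulas follow from $U_0=(z+\rho_0)/2$ and $L_0=(z-\rho_0)/2$.

Finally, for $z=T$ we have $\rho_i=2^{i+3}$ at every level, so $U(T)=(T+8)/2$. ∎

Let $q\ge0$ and $R=2^q$, and identify each $j\in[R]$ with a string of $q$ bits. Let $C(j,\boldsymbol\tau)\in\{0,1\}$ be a Boolean circuit with $S$ wires on the $q+m$ bits of $j$ and $\boldsymbol\tau$. It has AND and OR gates of unbounded fan-in, and negations only at the inputs. We turn $C$ into a min–max circuit as follows.

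1. **Input gates.** For $j\in[R]$, let $\hat z_j=\max\{t_j,0\}$.
2. **Selectors.** For $J\subseteq[R]$, write $z_J=\min(\{T\}\cup\{\hat z_j:j\in J\})$. Create the gate $z=z_{[R]}$. For each of the $2q$ literals in the bits of $j$, create $z_J$, where $J$ is the set of indices on which the literal is false.
3. **Literals.** Represent the literal "$\tau_i=\beta$" by $U^{i,\beta}(z)$. Represent a literal in the bits of $j$, with set $J$ as above, by $\min\{U(z)+1,\ U(z_J)-1\}$.
4. **Evaluation.** Form the circuit $C'=(C\wedge[\tau_m=1])\vee(\neg C\wedge[\tau_m=-1])$ and push its negations to the inputs. Replace AND by min, OR by max, and each literal by its representative. Call the resulting output $z'$.
5. **Output.** Let $z_{\rm out}=\max\{z',\ L(z)+4\}$.

Finally, make the circuit alternating. It contains $2m+2q+1$ folding blocks, and so has $O(S+(q+1)2^q+m(m+q))$ terms.

For $j\in[R]$ and real $t$, let $\mathbf t^{j}(t)$ be the vector with coordinate $j$ equal to $t$ and all other coordinates equal to $T+4$.

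**Lemma 3.5 (Evaluation).** *Let $j\in[R]$, and let $t$ be an integer with $t\equiv4\pmod 8$. On input $\mathbf t^j(t+\delta)$, every gate is affine in $\delta\in[-1,1]$. The slope of $z_{\rm out}$ is $C(j,\boldsymbol\tau(t))$ if $t\in\Gamma$, and $0$ otherwise.*

*Proof.* If $t\le-4$, all gates are constant in $\delta$. If $t\ge T+4$, then $\hat z_j=t+\delta$ and all selectors equal $T$, so every other gate is constant.

Let $t\in\Gamma$. Then $z_J=t+\delta$ if $j\in J$, and $z_J=T$ otherwise. Put

$$\mu=U(t+\delta)=t/2+2+\theta\delta\le T/2+1.$$

We claim that the representative of each literal equals $\mu+1$ if the literal is true at $(j,\boldsymbol\tau(t))$, and $\mu-1$ if it is false. For literals in $\boldsymbol\tau$, this is Lemma 3.4. A false literal in $j$ has $j\in J$, and its value is $\min\{\mu+1,\mu-1\}=\mu-1$. A true one has value $\min\{\mu+1,T/2+3\}=\mu+1$.

On the two numbers $\mu\pm1$, min and max act as AND and OR. So all gates of Step 4 are affine in $\delta$, and $z'=\mu\pm1$ according to the value of $C'$. By Lemma 3.4,

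$$z'-(L(z)+4)=\pm1+(2\theta-1)\delta .$$

If $C'$ is true, this is nonnegative on $[-1,1]$, and $z_{\rm out}=z'$ has slope $\theta$. If $C'$ is false, it is nonpositive, and $z_{\rm out}=L(z)+4$ has slope $1-\theta$. Since $C'$ is true exactly when $C=\theta$, the slope equals $C$ in both cases. ∎

### 3.3 From Slopes to Payments

From now on let $H=2T+4$, so that $H=O(2^m)$ and $H\equiv4\pmod8$.

**Lemma 3.6 (Payments count solutions).** *Let $C$ be as above, and let $K\ge6H$ be such that $\kappa$ is an integer. There are plain star instances $I^1,I^2$ with demands $D$ and $8D$, and a profile $\mathbf v^*$, with the following property. For all optimal DSIC auctions $(\mathbf a^1,\mathbf p^1)$ of $I^1$ and $(\mathbf a^2,\mathbf p^2)$ of $I^2$,*

$$D\big(p^1_j(\mathbf v^*)-p^2_j(\mathbf v^*)\big)=\big|\{\boldsymbol\tau: C(j,\boldsymbol\tau)=1\}\big|\qquad\text{for all }j\in[R].\tag{5}$$

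*The number of bidders does not depend on $K$, and satisfies $2^q\le n=O(S+(q+1)2^q+m(m+q))$. If $C$ has constant depth, then all capacities and demands are at most $2^mn^{O(1)}$, and the construction takes time $n\cdot\operatorname{poly}(\log n,\log K)$.*

*Proof.* We apply Section 3.1 to the circuit of Section 3.2.

*Prices and weights.* For every real $\mathbf t$, the selectors lie in $[0,T]$. The gates of a folding block therefore have absolute value at most $T+\sum_ib_i+1\le3T/2$. It follows that every gate other than an input gate has absolute value at most $3T/2+4\le H$. This includes the gates inserted for alternation, because input gates are read only by min gates and are never copied. The input gates are nonnegative max gates. Thus $y_g\ge0$ for all $g$ and all $\mathbf t$. All constants in the circuit have absolute value at most $T$, so the weights of the non-input bidders are integers in $[1,3H]$.

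*Capacities.* View the circuit as a directed graph with an arc from each gate to each of its readers. Let $\pi_g$ be the number of directed paths starting at $g$, including the trivial one. Then $\pi_g=1+\sum_{g'\text{ reads }g}\pi_{g'}$.

In $I^2$ we set $c_g=2\pi_g$, so that $c_{\rm out}=2$. The instance $I^1$ is identical, except that $c_{\rm out}=1$. Both choices are admissible. Let $D$ be the largest capacity in $I^2$.

A directed path meets at most one folding block, where it has at most two choices per level. If $C$ has constant depth, the path contains $O(1)$ further gates. In that case $D\le2^mn^{O(1)}$.

*Demands and bids.* Input bidders get demand $D$, and all other term bidders get demand $8D$. The constraints $a_i\le1$ then follow from the capacities. We also add an isolated bidder of demand $D$, bidding $K$, on a new edge of capacity $1$. This bidder does not affect which flows are optimal for the others, and we ignore them from now on.

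A non-input bidder $i$ bids $v_i^*=\kappa+w_i$. This lies in $[K]$, since $\kappa\le K/2$ and $w_i\le3H\le K/2$. A bid $l$ of an input bidder corresponds to the variable value

$$t(l)=8(l-\kappa)-H\equiv4\pmod8 .$$

With these choices, $\sum_i(v_i-\kappa)a_i=\mathbf w\cdot\mathbf x/(8D)$. So an allocation attains $W$ exactly when its flow attains $\Phi$.

Every input bidder bids $v_j^*=\kappa+(H+T+4)/8\in[K]$, which gives $t(v_j^*)=T+4$. Each point of $\Gamma$ equals $t(l)$ for exactly one bid $l\in[v_j^*-1]$.

*Payments.* Fix $j\in[R]$ and $l\le v_j^*$. The profile $(l,\mathbf v^*_{-j})$ corresponds to $\mathbf t^j(t(l))$. By Lemmas 3.2 and 3.5, $\Phi$ is affine in coordinate $j$ within distance $1$ of this point. Call its slope $\xi^1(l)$ in $I^1$ and $\xi^2(l)$ in $I^2$.

By Lemma 3.2, the value functions of $I^2$ and $I^1$ differ by $H+z_{\rm out}$. Hence

$$\xi^2(l)-\xi^1(l)=\begin{cases}C(j,\boldsymbol\tau(t(l)))&\text{if }t(l)\in\Gamma,\\0&\text{otherwise.}\end{cases}\tag{6}$$

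By Lemmas 2.1 and 3.3, the two auctions give bidder $j$ exactly the flows $\xi^1(l)$ and $\xi^2(l)$, and both charge (1). The flows agree at $l=v_j^*$. Subtracting the two payments and using the bijection of Lemma 3.4 gives (5). ∎

### 3.4 Stars vs Paths

**Lemma 3.7.** *Lemma 3.6 also holds with directed paths in place of stars, provided that $K\ge6H+4Hn$.*

*Proof.* Arrange the edges of the star along a directed path: first the edges of the min gates, then those of the max gates, and last the isolated bidder's edge. Call the node between the first two groups the centre. Let $Q_g$ be the segment between the centre and $e_g$, including $e_g$. Define new paths, capacities and weights by

$$P_i'=\bigcup_{g:\,e_g\in P_i}Q_g,\qquad c_e'=\sum_{g:\,e\in Q_g}c_g,\qquad w_i'=w_i+2H|P_i'| .$$

The isolated bidder and their edge are unchanged. Each $P_i$ has at most one edge on either side of the centre. So $P'_i$ is a directed path, and the union defining it is disjoint.

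Define prices $y'_e$ by requiring $\sum_{e\in Q_g}y_e'=y_g+2H|Q_g|$ for every gate $g$. The proof of Lemma 3.6 uses only inputs with all $t_j\le T+5\le H$. For these inputs $0\le y_g\le2H$ for all $g$, and hence $y'_e\ge0$.

Every dual constraint has the same slack as in (3), and the flow of Lemma 3.2 saturates every new capacity. Both solutions are therefore optimal. The new optimal value is

$$\sum_ec'_ey'_e=\Phi(\mathbf t)+2H\sum_gc_g|Q_g| ,$$

which has the same slopes as $\Phi$.

Now repeat the proof of Lemma 3.6, with $D$ the largest new capacity. The non-input weights are at most $3H+2Hn\le K/2$. Since $8$ divides $2H$, the bids of each input bidder shift by an integer. ∎

### 3.5 Running Times

*Proof of Theorem 3.1.* **Points 1 and 2.** Let $C$ be a CNF formula on $N$ variables, and take $q=0$ and $m=N$. Apply Lemma 3.6 or 3.7 with the least permitted $K$. Then $K\le2^N\operatorname{poly}(N,S)$, and the instances are built in polynomial time. By (5), two payments determine the number of satisfying assignments. This proves #P-hardness.

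A $k$-CNF has $N^{O(k)}$ distinct clauses. An algorithm as in Point 2 would therefore decide $k$-SAT in time $2^{(1-\varepsilon)N}\operatorname{poly}(N)$ for every fixed $k$, contradicting SETH.

For the upper bound in Point 1, break ties using a deterministic polynomial-time solver that returns integral flows. The quantity $d_i\sum_{l<v_i}a_i(l,\mathbf v_{-i})$ counts the pairs of positive integers $(l,f)$ with $l<v_i$ and $f\le x_i(l,\mathbf v_{-i})$. It is therefore a #P function.

**Point 3.** The allocation and formula (1) together need at most $nK$ solves. In a $\gamma$-balanced instance, each solve has at most $2n$ arcs. Its costs become polynomially bounded integers after multiplication by $8D$ and by the denominator of $\kappa$. Each solve thus takes time $n^{1+o(1)}$, and by Lemma 2.1 the resulting auction is DSIC and optimal.

For the lower bound, let $\psi$ be a $k$-CNF on $N$ variables. Put

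$$q=\Big\lceil\frac N{2+\gamma}\Big\rceil,\qquad m=\Big\lceil\frac{\gamma N}{2+\gamma}\Big\rceil .$$

After adding at most three unused variables, split the variables into blocks $j$, $\boldsymbol\tau$ and $\boldsymbol\omega$ of $q$, $m$ and $q$ bits. Define

$$C(j,\boldsymbol\tau)=\bigvee_{\boldsymbol\omega\in\{0,1\}^q}\psi(j,\boldsymbol\tau,\boldsymbol\omega).$$

This circuit has $2^qN^{O(k)}$ wires, and its depth is an absolute constant. Lemma 3.6 gives $2^q\le n\le2^qN^{O(k)}$.

Choose the least $K\ge\max\{6H,n^\gamma\}$ for which $\kappa$ is an integer. Since $2^m\le2^{\gamma q+1}\le2n^\gamma$, both instances are $\gamma$-balanced. Also, $n^2K\le2^N\operatorname{poly}(N)$.

By (5), $\psi$ is satisfiable if and only if some input bidder pays different amounts in the two instances. An algorithm with running time $O((n^2K)^{1-\varepsilon})$ finds both payment vectors in time $2^{(1-\varepsilon)N}\operatorname{poly}(N)$. Building the instances takes time at most $2^{N(1+\gamma)/(2+\gamma)}\operatorname{poly}(N)$, even if all $n$ priors are listed explicitly. Neither exponent depends on $k$, so SETH would fail.

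Finally, an $O((nK)^{1-\varepsilon})$ algorithm for one payment could be called for each input bidder. The total time would be $O((n^2K)^{1-\varepsilon'})$ with $\varepsilon'=\varepsilon(1+\gamma)/(2+\gamma)$, which gives the same contradiction. ∎

## 4 The Boundary of Hardness

Theorem 3.1 concerns discrete values, dominant strategies and exact optimality. We now examine these three conditions in turn.

> **Theorem 4.1 (Continuous, Bayesian and Approximate Auctions).** *Fix a rational $\alpha\in(0,1]$.*
>
> 1. *If the values are independent and uniform on the interval $[0,K]$, an optimal DSIC auction can be run with $n+1$ solves.*
> 2. *If the values are independent and uniform on $[K]$ and some bidder is isolated, an optimal BIC auction can be run deterministically with at most $2n$ solves. It satisfies $0\le p_i(\mathbf v)\le v_ia_i(\mathbf v)$ at every profile.*
> 3. *Consider stars in which one value is uniform on $[K]$, with $K$ in binary, and all other values are publicly known. Suppose that an algorithm, given $\eta>0$, runs a BIC auction that achieves a $1-\eta$ fraction of the optimum. If its time is polynomial in the input length and $\log(1/\eta)$, then every #P function is computable in polynomial time. Under SETH, its time cannot be $(1/\eta)^{1/3-\varepsilon}$ times a polynomial in the input length, for any $\varepsilon>0$.*

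Points 1 and 2 apply to all the hard instances of Theorem 3.1, and give polynomial time even for binary $K$. On $\gamma$-balanced instances with integer bids they give time $n^{2+o(1)}$. Under SETH, the discrete DSIC auction needs time $n^{2+\gamma-o(1)}$ there.

### 4.1 Discrete vs Continuous Values

*Proof of Point 1.* We use two facts from Myerson [15]. In a BIC auction, a bidder's interim utility at $v_i$ is at least the integral of their interim allocation over $[0,v_i]$. Also, an allocation rule that is nondecreasing in each bidder's own value is DSIC with the payments

$$p_i(\mathbf v)=v_ia_i(\mathbf v)-\int_0^{v_i}a_i(s,\mathbf v_{-i})\,ds .$$

For uniform values, the integral has expectation $\mathbb E[(K-v_i)a_i]$. So the objective of any BIC auction is at most $(1+\alpha)\mathbb E[W]$. A pointwise maximizer is nondecreasing (see Appendix A), and with these payments it attains the bound.

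The number $a_i(s,\mathbf v_{-i})$ is a subgradient of the convex function $s\mapsto W(s,\mathbf v_{-i})$. The integral therefore equals $W(\mathbf v)-W(0,\mathbf v_{-i})$, and one additional solve per bidder suffices. ∎

On integer bids, the continuous and discrete auctions can use the same allocation rule. By monotonicity, their payments then differ by at most $a_i(\mathbf v)\le1$. All of the hardness in Theorem 3.1 lies in this correction of at most one bid increment, which every optimal discrete DSIC auction must collect.

### 4.2 Dominant-Strategy vs Bayesian Payments

*Proof of Point 2.* Let bidder $n$ be isolated. The allocation problem splits, so we can fix a maximizer in which $a_1,\dots,a_{n-1}$ do not depend on $v_n$. Bidder $n$ receives their largest feasible allocation $\bar a$ if $v_n>\kappa$, and nothing otherwise. When they win, (1) charges them $(\lfloor\kappa\rfloor+1)\bar a$.

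For $i<n$, define

$$B_i(\mathbf v)=\Big(\frac{(v_n-1)(v_i-1)}K,\ \frac{v_n(v_i-1)}K\Big],\qquad p_i(\mathbf v)=v_ia_i(\mathbf v)-K\int_{B_i(\mathbf v)}a_i(\lceil s\rceil,\mathbf v_{-i})\,ds .$$

As $v_n$ ranges over $[K]$, these intervals partition $(0,v_i-1]$. Averaging $p_i$ over $v_n$ therefore gives exactly (1). The auction has the same interim allocations and payments as an optimal DSIC auction, so it is BIC and optimal.

Each interval has length less than $1$, so the integral needs at most two solves. By monotonicity, the subtracted term lies in $[0,(v_i-1)a_i(\mathbf v)]$. This gives the bounds on the payments. ∎

### 4.3 Exact vs Approximate Optimality

The preceding auction relies on the randomness of another bidder's value. Without it, neither Bayesian incentives nor a sufficiently small loss in the objective removes the hardness.

*Proof of Point 3.* Apply Lemma 3.6 to a CNF formula on $N$ variables, with $q=0$, $m=N$ and the least permitted $K$. Remove the isolated bidder. Bidder $1$ keeps the uniform prior. Every other bidder $i$ gets the known value $(1+\alpha)w_i\le6H\le K$.

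Consider a BIC auction for either instance. Write $\mathbf x(l)$ for its flow and $u_i(l)$ for the utilities when bidder $1$ has value $l$. Let

$$\Delta(l)=\Phi(t(l))-\mathbf w(t(l))\cdot\mathbf x(l)\ge0 .$$

Bidder $i\ne1$ contributes $\mathbb E[v_ia_i-\alpha u_i]$ to the objective. Applying (2) to bidder $1$, we see that the objective equals

$$\frac{1+\alpha}{8D}\,\mathbb E[\mathbf w\cdot\mathbf x]-\alpha\,\mathbb E[r_1]-\alpha\sum_{i\ne1}\mathbb E[u_i].$$

For bidder $1$ the BIC and DSIC constraints coincide, so $r_1(l)\ge0$ for all $l$. For the other bidders, $\mathbb E[u_i]\ge0$. The optimum is thus $(1+\alpha)\mathbb E[\Phi]/(8D)$. It is attained by choosing optimal flows, charging (1) to bidder $1$, and charging the others their full value. It is at most $nK$, because the objective never exceeds the expected welfare.

The auction's loss $\Lambda$ against the optimum therefore satisfies

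$$\Lambda\ge\frac1{8DK}\sum_{l=1}^K\Delta(l)+\frac\alpha K\,r_1(v_1^*).$$

Take $\eta=\alpha/(40nDK^2)$, so that $\Lambda\le\eta nK=\alpha/(40DK)$. Let $\xi(l)$ be the slope of $\Phi$ at $t(l)$. Since $u_1(v_1^*)=\sum_{l<v_1^*}a_1(l)+r_1(v_1^*)$, Lemma 3.3 gives

$$\Big|D\,u_1(v_1^*)-\sum_{l<v_1^*}\xi(l)\Big|\le\sum_l\Delta(l)+D\,r_1(v_1^*)\le8DK\Lambda+\frac{DK\Lambda}\alpha\le\frac9{40}<\frac14 .$$

The utility $u_1(v_1^*)$ can be read from the auction's output. By (6), the value of $D\,u_1(v_1^*)$ in $I^2$ minus its value in $I^1$ differs from the number of satisfying assignments by less than $1/2$. Rounding recovers that number.

Finally, $D$ and $K$ are at most $2^N\operatorname{poly}(N,S)$, so $1/\eta\le2^{3N}\operatorname{poly}(N,S)$. The first running time in the statement would count satisfying assignments in polynomial time. The second would decide $k$-SAT in time $2^{(1-3\varepsilon)N}\operatorname{poly}(N)$ for every fixed $k$. ∎

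## References

[1] A. Archer, C. Papadimitriou, K. Talwar and É. Tardos. An approximate truthful mechanism for combinatorial auctions with single parameter agents. *SODA*, 2003.

[2] M. Babaioff, L. Blumrosen, M. Naor and M. Schapira. Informational overhead of incentive compatibility. *EC*, 2008.

[3] M. Babaioff, R. Kleinberg and A. Slivkins. Truthful mechanisms with implicit payment computation. *Journal of the ACM* 62(2), 2015.

[4] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. *FOCS*, 2023.

[5] C. Daskalakis, A. Deckelbaum and C. Tzamos. The complexity of optimal mechanism design. *SODA*, 2014. arXiv:1211.1703.

[6] Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. *SODA*, 2015. arXiv:1311.5935.

[7] S. Dobzinski and S. Ron. The communication complexity of payment computation. *STOC*, 2021. arXiv:2012.14623.

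[8] E. Elkind. Designing and learning optimal finite support auctions. *SODA*, 2007.

[9] R. Fadel and I. Segal. The communication cost of selfishness. *Journal of Economic Theory* 144(5), 2009.

[10] Y. Giannakopoulos and J. Hahn. Discrete single-parameter optimal auction design. arXiv, 2024. Preliminary version in *SAGT*, 2024.

[11] L. M. Goldschlager, R. A. Shaw and J. Staples. The maximum flow problem is log space complete for P. *Theoretical Computer Science* 21, 1982.

[12] P. Gopalan, N. Nisan and T. Roughgarden. Public projects, Boolean functions, and the borders of Border's theorem. *EC*, 2015. arXiv:1504.07687.

[13] J. Hershberger and S. Suri. Vickrey prices and shortest paths: what is an edge worth? *FOCS*, 2001.

[14] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences* 62(2), 2001.

[15] R. B. Myerson. Optimal auction design. *Mathematics of Operations Research* 6(1), 1981.

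[16] N. Nisan and A. Ronen. Algorithmic mechanism design. *Games and Economic Behavior* 35, 2001.

[17] C. Papadimitriou and G. Pierrakos. On optimal single-item auctions. *STOC*, 2011.

[18] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science* 348, 2005.

[19] N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. *Mathematical Programming* 5, 1973.

## Appendix A: Proof of Lemma 2.1

Fix $i$ and $\mathbf v_{-i}$. Write $a(k)$, $u(k)$ and $r(k)$ for the allocation, truthful utility and rebate of bidder $i$ at value $k$. By the definition of the rebate,

$$u(k)=\sum_{l<k}a(l)+r(k).$$

The bidder's contribution to the objective at value $k$ is $k\,a(k)-\alpha u(k)$. Exchanging the order of summation gives $\sum_{k=1}^K\sum_{l<k}a(l)=\sum_{l=1}^K(K-l)\,a(l)$. Since $k-\alpha(K-k)=(1+\alpha)(k-\kappa)$, averaging over $k$ and $\mathbf v_{-i}$ proves (2).

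The DSIC constraints give $u(1)\ge0$ and $u(k)\ge u(k-1)+a(k-1)$. Hence $r(k)\ge0$ for all $k$. The same argument for interim quantities shows that BIC implies $\mathbb E[r_i]\ge0$. By (2), no BIC auction has objective above $(1+\alpha)\mathbb E[W]$.

Now take any allocation rule that attains $W$ at every profile. Adding the optimality inequalities at the values $k$ and $l$ gives $(k-l)(a(k)-a(l))\ge0$, so $a$ is nondecreasing. With the payments (1), we get $u(k)\ge0$ and $u(k)-u(l)\ge(k-l)\,a(l)$ for all $k,l$. These are the DSIC constraints. The auction has zero rebates, so it attains the upper bound and is optimal.

Conversely, in any DSIC auction the rebates and the quantities $W(\mathbf v)-\sum_i(v_i-\kappa)a_i(\mathbf v)$ are nonnegative. Every profile has positive probability and $\alpha>0$, so by (2) optimality forces all of them to vanish. ∎
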